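# Policy Optimization finds Nash Equilibrium in Regularized General-Sum Nonlinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaman, Aggarwal, Bastopcu and Başar proved that policy optimization converges linearly to the Nash equilibrium (NE) of a relative-entropy-regularized general-sum linear-quadratic (LQ) game, provided the regularization dominates the coupling between the agents. We remove the LQ structure and weaken dominance to a weighted monotonicity condition. The dynamics may be nonlinear, the costs unbounded and nonconvex, and the priors non-Gaussian. Regularity is required only of the equilibrium action-value functions, and only in the actions. We prove that the NE is unique among history-dependent policies and that independent natural policy gradient converges to it linearly, whether the time steps are updated one by one or all at once. In LQ games with scalar controls, our condition is exactly what uniqueness requires if an earlier stage of play may be added. For a class of nonlinear systems we also give a threshold and a convergence bound that are explicit and independent of the horizon.

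## I. Introduction

Policy optimization (PO) underlies much of multi-agent reinforcement learning, but it has few guarantees in general-sum games with continuous states and actions. Gradient play can avoid the Nash equilibrium (NE) even in linear-quadratic (LQ) games [2].

Zaman, Aggarwal, Bastopcu and Başar [1] showed that relative entropy regularization helps. They consider finite-horizon LQ games with $N$ agents, standard normal priors and regularization weight $\tau$. Their main result [1, Thm. IV.2] states that a receding-horizon best-response algorithm comes within $\mathcal O(\epsilon)$ of the NE after $\mathcal O(\log(1/\epsilon))$ updates per time step, if
$$\tau>2\gamma_B^2(\gamma_P^*+c\epsilon)(N-1).$$
Here $\gamma_B$ and $\gamma_P^*$ bound the Frobenius norms of the input matrices and of the equilibrium Riccati matrices, and $c$ depends on the model.

Their proof reduces the problem to an unregularized LQ game with larger control weights. No such reduction is available once the dynamics are nonlinear, a cost is not quadratic, or a prior encodes an input constraint. Policies are then infinite dimensional, and the value functions met by the algorithm are unbounded and need not be convex or smooth. We show that linear convergence still holds, under a hypothesis that in the LQ case is weaker than the one above.

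**Literature Review.** For finite-horizon general-sum LQ games, natural policy gradient converges under a noise condition [3] or under diagonal dominance [4]. More recent LQ results rely on an $\alpha$-potential structure [5] or on a stability condition for the best-response map [6]. Thömmes et al. [7] prove local convergence in infinite-horizon LQ games under weighted monotonicity, a notion that goes back to Rosen [8]. Entropy-regularized nonlinear dynamic games appear in [9], [10], which solve the LQ case exactly and treat the nonlinear case by approximation.

Outside the LQ setting, Sun et al. [11] prove linear convergence of independent natural policy gradient in finite static games with large regularization. Lascu and Majka [12] show that strongly regularized best responses are Wasserstein contractions in optimization and min-max problems. Regularized mirror descent is analyzed for monotone and hypomonotone games in [13], [14], and for a single agent in [15], [16]. We borrow the three-point identity of such analyses, and the use of an auxiliary sequence from [15]. To our knowledge, no earlier theorem gives global linear convergence of PO in discrete-time general-sum games with nonlinear dynamics and unbounded costs.

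**Contributions:**

1. Under Assumption III.2, the NE exists and is unique among history-dependent policies (Theorem III.5). The uniqueness proof in [1] covers only solutions of the Riccati equations. Theorem III.7 shows that other equilibria can exist, and that for scalar controls our assumption is exactly what excludes them.
2. Our main result, Theorem IV.3, gives linear convergence of PO in nonlinear games. It contains [1, Thm. IV.2] and removes the slack $c\epsilon$ (Corollary IV.4). It also allows all time steps to be updated in parallel.
3. We verify the assumption for two classes of non-LQ games. For contractive Lipschitz systems, the threshold and the error bound are explicit and do not depend on the horizon or the dimensions (Theorem IV.5).

**Notation:** We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\Gamma(z_1,\dots,z_n)=1+\sum_j|z_j|^2$. We set $\langle g,\nu\rangle=\int g\,d\nu$. Relative entropy is $\mathrm{KL}$ and the quadratic Wasserstein distance is $W_2$. A tuple of measures is identified with its product. The constant $C$ may change between lines, but never depends on states, actions or iteration counts.

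## II. Problem Formulation

There are $N\ge2$ agents, with actions $u_t^i\in\mathbb R^p$ and joint action $u_t$. The state $x_t\in\mathbb R^m$ follows
$$x_{t+1}=f_t(x_t,u_t,\omega_t),\qquad 0\le t\le T-1,$$
where the $\omega_t$ are independent. As in [1], agent $i$ observes $h_t^i=(x_0,u_0^i,\dots,u_{t-1}^i,x_t)$ and privately draws $u^i_t$ from $\pi_t^i(h_t^i)$. It minimizes
$$J^i(x,\pi)=\mathbb E\Big[\sum_{t=0}^{T-1}\Big(c_t^i(x_t,u_t)+\tau\,\mathrm{KL}\big(\pi_t^i(h_t^i)\,\|\,\mu_t^i(x_t)\big)\Big)+c_T^i(x_T)\,\Big|\,x_0=x\Big],$$
where $\tau>0$. The prior $\mu_t^i(x)$ has Lebesgue density $e^{-U_t^i(x,a)}$. We allow $U^i_t=+\infty$, which models input constraints.

All data are Borel. Throughout, we impose the following growth conditions, for some $c_0>0$ and all $n\ge1$:
$$\mathbb E\,\Gamma(f_t(x,u,\omega_t))^n\le C_n\Gamma(x,u)^n,\qquad 0\le c_t^i\le C\Gamma(x,u),\qquad \langle e^{c_0|\cdot|^2},\mu_t^i(x)\rangle\le e^{C\Gamma(x)}.\tag{1}$$

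A policy is *admissible* if $\mathrm{KL}(\pi_t^i(h)\|\mu_t^i(x_t))\le C\Gamma(h)$ for some $C$ and all histories $h$. By (1) and the entropy inequality $\langle g,\pi\rangle\le\mathrm{KL}(\pi\|\mu)+\log\langle e^g,\mu\rangle$, its second moments are then at most $C\Gamma(h)$. Hence all costs are finite.

**Definition II.1.** An admissible $\pi$ is an NE if $J^i(x,\pi)\le J^i(x,\tilde\pi^i,\pi^{-i})$ for all $x$, all $i$ and all admissible $\tilde\pi^i$. We identify two NE if, from each initial state, they agree almost surely along play.

The *LQ games* of [1] are the special case
$$f_t=A_tx+\sum_iB_t^iu^i+\omega_t,\qquad c_t^i=x^\top Q_t^ix+(u^i)^\top R_t^iu^i,\qquad c^i_T=x^\top Q_T^ix,$$
with $\omega_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succeq0$, $Q^i_t\succeq0$, $R^i_t\succ0$ and $\mu_t^i=\mathcal N(0,I)$. We write $B_t=[B_t^1\cdots B_t^N]$.

For a Markov policy $\pi$, let $V_t^{i,\pi}(x)$ be the cost-to-go, and let
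$$H_t^{i,\pi}(x,u)=c_t^i(x,u)+\mathbb E\,V_{t+1}^{i,\pi}(f_t(x,u,\omega_t))\tag{2}$$
be the action-value function. A *belief* of agent $i$ is a law $b$ of $u^{-i}$ with finite second moment. We write $H^i[b](x,a)=\int H^i(x,a,u^{-i})\,b(du^{-i})$.

## III. Nash Equilibrium Characterization

This section constructs the NE, proves its uniqueness, and examines the LQ case. We begin with standard facts about Gibbs measures, which replace the Gaussian policies of [1].

Fix $i,t$ and write $\mu=\mu^i_t(x)$. Call a Borel function $G$ an *energy with bound $C_1$* if $0\le G(x,a)\le C_1\Gamma(x,a)$. Let $\mathrm{Gibbs}(G)$ be the probability measure proportional to $e^{-G(x,\cdot)/\tau}\mu$.

**Lemma III.1.** *Let $G,G'$ be energies, $\pi=\mathrm{Gibbs}(G)$ and $\pi'=\mathrm{Gibbs}(G')$.*

*(a) $\langle\Gamma(x,\cdot)^n,\pi\rangle\le C\Gamma(x)^n$, where $C$ depends on $G$ only through its bound.*

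*(b) The functional $\nu\mapsto\langle G,\nu\rangle+\tau\mathrm{KL}(\nu\|\mu)$ exceeds its minimum by $\tau\mathrm{KL}(\nu\|\pi)$. In particular, $\tau\mathrm{KL}(\pi\|\mu)\le\langle G,\mu\rangle$.*

*(c) $\tau\mathrm{KL}(\pi\|\pi')+\tau\mathrm{KL}(\pi'\|\pi)=-\langle G-G',\pi-\pi'\rangle$.*

*(d) $\langle g,\pi-\pi'\rangle^2\le2\langle g^2,\pi+\pi'\rangle\,\mathrm{KL}(\pi\|\pi')$ for every square-integrable $g$.*

*Proof.* By Jensen's inequality and (1), the normalizing constant is at least $e^{-\langle G,\mu\rangle/\tau}\ge e^{-C\Gamma(x)}$. Hence $\langle e^{c_0|\cdot|^2},\pi\rangle\le e^{C\Gamma(x)}$. Jensen's inequality then gives $\langle e^{c_0|\cdot|^2/\Gamma(x)},\pi\rangle\le e^C$, which implies (a).

Parts (b) and (c) follow by substituting $\tau\log(d\pi/d\mu)=-G+\text{const}$.

For (d), let $q,q'$ be the two densities. Factor $q-q'=(\sqrt q-\sqrt{q'})(\sqrt q+\sqrt{q'})$, apply Cauchy–Schwarz, and use $\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(\pi\|\pi')$. ∎

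Like the hypothesis of [1], ours is recursive. Put $V_T^{i*}=c_T^i$. Given $0\le V_{t+1}^{i*}\le C\Gamma$, define $H_t^{i*}$ as in (2). Lemma III.4 will then supply $V_t^{i*}$. Suppressing $t$ and $x$, define for weights $w_i>0$
$$\Delta(u,v;u',v')=\sum_iw_i\big[H^{i*}(u^i,u'^{-i})-H^{i*}(v^i,u'^{-i})-H^{i*}(u^i,v'^{-i})+H^{i*}(v^i,v'^{-i})\big].$$
This quantity measures the interaction between the agents.

**Assumption III.2.** For each $t=T-1,\dots,0$ there are $w_i>0$, $D^i\succ0$ and $\theta\in[0,1)$, independent of $x$, such that the following hold with $\|z\|^2=\sum_iw_i(z^i)^\top D^iz^i$.

- **(A1)** $\nabla_uH_t^{i*}(x,\cdot)$ exists and is Lipschitz, uniformly in $x$.
- **(A2)** $a\mapsto H_t^{i*}(x,a,u^{-i})+\tau U_t^i(x,a)-\frac12a^\top D^ia$ is convex for all $x,u^{-i}$.
- **(A3)** $\Delta(u,v;u,v)\ge-\theta\|u-v\|^2$ for all $x,u,v$.

By (A1), there is $\Lambda>0$ with
$$|\Delta(u,v;u',v')|\le\Lambda\|u-v\|\,\|u'-v'\|.\tag{3}$$
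We take $\theta$ and $\Lambda$ common to all $t$. Dominance corresponds to $\Lambda<1$, which implies (A3) with $\theta=\Lambda$. Condition (A3) is one-sided and allows $\Lambda$ to be arbitrarily large.

Fix $t$ and $x$. A *profile* is an $N$-tuple of laws on $\mathbb R^p$ with finite second moments. The *response* of agent $i$ to a belief $b$ is $\mathrm{Gibbs}(H^{i*}[b])$. Let $d_i$ be the quadratic Wasserstein distance for the norm $(a^\top D^ia)^{1/2}$. For profiles, set
$$d(\pi,\nu)^2=\sum_iw_id_i(\pi^i,\nu^i)^2,\qquad\mathcal K(\pi\|\nu)=\tau\sum_iw_i\mathrm{KL}(\pi^i\|\nu^i),$$
$$\Delta(\pi,\nu;\pi',\nu')=\sum_iw_i\big\langle H^{i*}[\pi'^{-i}]-H^{i*}[\nu'^{-i}],\,\pi^i-\nu^i\big\rangle.$$

We use Talagrand's inequality in the following form [17], [18]. Let $\nu\propto e^{-\phi}$, where $\phi-\frac12|\cdot|^2$ is convex with values in $(-\infty,\infty]$. Then $W_2(\pi,\nu)^2\le2\,\mathrm{KL}(\pi\|\nu)$ for all $\pi$.

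**Lemma III.3.** *Let Assumption III.2 hold at time $t$. If $\nu^i,\nu'^i$ are the responses to $b,b'$, then for every $\pi^i$,*
$$d_i(\pi^i,\nu^i)^2\le2\tau\,\mathrm{KL}(\pi^i\|\nu^i),\tag{4}$$
$$d_i(\nu^i,\nu'^i)^2\le-\langle H^{i*}[b]-H^{i*}[b'],\nu^i-\nu'^i\rangle.\tag{5}$$
*Moreover, all profiles satisfy*
$$\Delta(\pi,\nu;\pi,\nu)\ge-\theta\,d(\pi,\nu)^2,\qquad|\Delta(\pi,\nu;\pi',\nu')|\le\Lambda\,d(\pi,\nu)\,d(\pi',\nu').\tag{6}$$

*Proof.* Averaging over $b$ preserves (A2). So (4) is Talagrand's inequality after a linear change of variables. Applying (4) in both directions and using Lemma III.1(c) gives (5).

For (6), let $(u^i,v^i)$ be optimal couplings of $(\pi^i,\nu^i)$, independent across $i$. Since $(u^i,v^i)$ is independent of $(u^{-i},v^{-i})$, we have $\Delta(\pi,\nu;\pi,\nu)=\mathbb E\Delta(u,v;u,v)$, and (A3) applies. Construct $(u',v')$ in the same way, independently of $(u,v)$. Then $\Delta(\pi,\nu;\pi',\nu')=\mathbb E\Delta(u,v;u',v')$, and the second bound follows from (3) and Cauchy–Schwarz. ∎

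**Lemma III.4.** *Let Assumption III.2 hold at time $t$. For each $x$ there is a unique profile $\pi_t^*(x)$ in which every $\pi_t^{i*}$ is the response to $\pi_t^{-i*}$. It is Borel in $x$, the function $G_t^{i*}:=H_t^{i*}[\pi_t^{-i*}]$ is an energy, and*
$$V_t^{i*}(x):=\min_\nu\big\{\langle G_t^{i*},\nu\rangle+\tau\mathrm{KL}(\nu\|\mu_t^i)\big\}\in[0,C\Gamma(x)].$$

*Proof.* We use the classical continuation method for monotone operators. For $s\in[0,1]$ and beliefs $b=(b^i)$, problem $(s,b)$ asks for a profile in which each $\pi^i$ responds to the mixture $s\pi^{-i}+(1-s)b^i$. By (5) and (6), two solutions satisfy $d^2\le s\theta d^2$, so there is at most one. For $s=0$ the solution is explicit and Borel in $(x,b)$.

Suppose that for some $s<1$ a solution exists for all $(x,b)$ and is Borel. Take $0<\delta\le1-s$ with $\delta\Lambda\le(1-\theta)/2$. For a profile $\nu$, let $S(\nu)$ solve the problem with parameter $s$ and beliefs
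$$\big(\delta\nu^{-i}+(1-s-\delta)b^i\big)/(1-s).$$
For $\pi=S(\nu)$ and $\pi'=S(\nu')$, inequalities (5) and (6) give
$$d(\pi,\pi')^2\le\theta\,d(\pi,\pi')^2+\delta\Lambda\,d(\pi,\pi')\,d(\nu,\nu').$$
Thus $S$ is a $\frac12$-contraction of the complete space of profiles. Its fixed point solves problem $(s+\delta,b)$ and is Borel, being a limit of Picard iterates. Finitely many such steps reach $s=1$.

For the growth bound, let $\mathbf 0$ be the profile of point masses at the origin, and let $\nu$ consist of the responses to it. Lemma III.1(a) gives $d(\nu,\mathbf 0)^2\le C\Gamma(x)$. By (5) and (6),
$$d(\pi^*,\nu)^2\le-\Delta(\pi^*,\nu;\pi^*,\nu)-\Delta(\pi^*,\nu;\nu,\mathbf 0)\le\theta\,d(\pi^*,\nu)^2+\Lambda\,d(\pi^*,\nu)\,d(\nu,\mathbf 0).$$
So the second moments of $\pi^*$ are at most $C\Gamma(x)$, and $G_t^{i*}$ is an energy. Finally, $0\le V_t^{i*}\le\langle G_t^{i*},\mu_t^i\rangle\le C\Gamma(x)$. ∎

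**Theorem III.5.** *Under Assumption III.2, the Markov policy $\pi^*$ is the unique NE.*

*Proof.* The policy $\pi^*$ is admissible by Lemma III.1(b). Applying the same lemma at each time and telescoping gives, for every admissible $\pi^i$,
$$J^i(x,\pi^i,\pi^{-i*})=V_0^{i*}(x)+\tau\,\mathbb E\sum_t\mathrm{KL}\big(\pi_t^i(h_t^i)\|\pi_t^{i*}(x_t)\big).$$
So $\pi^*$ is an NE.

Now let $\pi$ be any NE and fix $x_0$. Let $\mathbb P^\pi$ and $\mathbb P^\mu$ be the laws of play under $\pi$ and under the priors. Every admissible joint policy induces a law that is absolutely continuous with respect to $\mathbb P^\mu$.

*Step 1: $\pi$ has Gibbs form.* Fix $i,t$, and let $\mathbf h_t$ be the joint history of all agents. Suppose agent $i$ plays $a$ at time $t$ and all other decisions follow $\pi$. Given $\mathbf h_t$, its expected remaining cost, without the KL term at time $t$, lies in $[0,C\Gamma(\mathbf h_t,a)]$.

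Average this cost over $\mathbf h_t$ given $h_t^i=h$, and call the result $G(h,a)$. Then
$$0\le G(h,a)\le C(Y(h)+|a|^2),\qquad Y(h):=\mathbb E[\Gamma(\mathbf h_t)\mid h^i_t=h]<\infty\ \text{ a.s.}$$
Replace $\pi_t^i(h)$ by $\mathrm{Gibbs}(G(h,\cdot))$ on the set $\{Y\le n\}$. By Lemma III.1(b), this deviation is admissible and lowers the cost by
$$\tau\,\mathbb E\big[\mathbf 1_{Y\le n}\,\mathrm{KL}(\pi_t^i\|\mathrm{Gibbs}(G))\big].$$
This must vanish for all $n$, so $\pi_t^i=\mathrm{Gibbs}(G)$ holds $\mathbb P^\pi$-a.s. Gibbs measures are equivalent to the prior. Forward induction on $t$ therefore shows that $\mathbb P^\pi$ and $\mathbb P^\mu$ are equivalent.

*Step 2: backward induction.* Suppose $\pi_s=\pi_s^*$ a.s. for all $s>t$. The exceptional histories are $\mathbb P^\mu$-null, hence null under every admissible deviation. We may thus assume that equality holds everywhere.

By Step 1, $\pi_t^i(h_t^i)$ is then the response to $b^i$, the conditional law of $u_t^{-i}$ given $h_t^i$. By (5),
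$$d_i(\pi_t^i,\pi_t^{i*})^2\le-\langle H_t^{i*}[b^i]-H_t^{i*}[\pi_t^{-i*}],\pi_t^i-\pi_t^{i*}\rangle.$$
All terms are integrable, and $x_t$ and $\pi_t^i$ are functions of $h_t^i$. After taking expectations, the tower property lets us replace $b^i$ by $\bigotimes_{j\ne i}\pi_t^j(h_t^j)$. Summing with weights $w_i$ and using (6) gives
$$\mathbb E\,d(\pi_t,\pi_t^*)^2\le\theta\,\mathbb E\,d(\pi_t,\pi_t^*)^2<\infty.$$
Hence $\pi_t=\pi_t^*$ a.s. ∎

Private histories act here as a correlation device. Step 2 adapts the averaging argument that gives uniqueness of correlated equilibria in monotone games [19].

We next identify the assumption in LQ games. When $V_{t+1}^{i*}=x^\top P_{t+1}^{i*}x+\text{const}$, let $\Phi_t$ be the matrix of [1], with blocks
$$\Phi_t^{ij}=\mathbf 1_{i=j}\big(\tfrac\tau2I+R_t^i\big)+(B_t^i)^\top P_{t+1}^{i*}B_t^j.$$

**Lemma III.6.** *An LQ game satisfies Assumption III.2 if and only if, recursively in $t$, there is $\Omega=\mathrm{diag}(w_iI)\succ0$ with $\Omega\Phi_t+\Phi_t^\top\Omega\succ0$. In that case $\pi^*$ is the linear Gaussian policy given by the coupled Riccati equations. If $\tau>2\gamma_B^2\gamma_P^*(N-1)$, the assumption holds with $\Lambda<1$.*

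*Proof.* Suppose the values at time $t+1$ are quadratic. Then (A1) is automatic, and (A2) says $D^i\preceq2\Phi_t^{ii}$. With $z=u-v$ and $z'=u'-v'$,
$$\Delta(u,v;u',v')=2\sum_iw_i\sum_{j\ne i}(z^i)^\top\Phi_t^{ij}z'^j.$$
So (A2) and (A3) imply $2z^\top\Omega\Phi_tz\ge(1-\theta)\|z\|^2$. Conversely, positive definiteness gives (A3) with $D^i=2\Phi_t^{ii}$ and some $\theta<1$.

The response to a belief with mean $\bar u^{-i}$ is
$$\mathcal N\Big(-(\Phi_t^{ii})^{-1}\Big((B_t^i)^\top P_{t+1}^{i*}A_tx+\sum_{j\ne i}\Phi_t^{ij}\bar u^j\Big),\ \tfrac\tau2(\Phi_t^{ii})^{-1}\Big).\tag{7}$$
Since $\Phi_t$ is invertible, the equilibrium means are linear in $x$. Hence $\pi^{i*}_t=\mathcal N(K^{i*}_tx,\Sigma^{i*}_t)$ and the values at time $t$ are quadratic.

For the last claim, take $w_i=1$ and $D^i=\tau I$, and note that $|\Delta|\le2\gamma_B^2\gamma_P^*(N-1)|z||z'|$. ∎

The condition is strictly weaker than that of [1]. For example, if $m=1$ and all $Q_t^i>0$, the weights $w_i=1/P_{t+1}^{i*}$ make $\Omega\Phi_t$ equal to $B_t^\top B_t$ plus a positive definite matrix. The assumption then holds for every $N$ and every $\tau>0$.

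One might hope that invertibility of $\Phi_t$ is enough for uniqueness, but it is not. Consider an LQ game that starts at time 1. An *extension* of it is an LQ game obtained in two steps:

- Append state coordinates $y$ that enter no cost and do not affect $x$.
- Prepend a stage 0 with $A_0=0$ and $Q^i_0=0$, in which the controls move only $y$.

**Theorem III.7.** *Let $p=1$. Suppose that an LQ game starting at time 1 satisfies Assumption III.2 at all $t\ge2$, and that $\Phi_1$ is invertible. Then every extension has a unique NE if and only if the assumption also holds at $t=1$.*

*Proof.* In an extension, $\Phi_0$ is diagonal and positive, and the other $\Phi_t$ are unchanged. Sufficiency therefore follows from Theorem III.5. Since all $\Phi_t$ are invertible, every extension has a linear Gaussian Markov NE by (7). Write $\mathcal N(K_t^{i*}x_t,\Sigma_t^{i*})$ for its policies at $t\ge1$.

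Suppose the assumption fails at $t=1$, and write $\Phi=\Phi_1$. Consider the subspace $\{\Omega\Phi+\Phi^\top\Omega:\Omega\text{ diagonal}\}$. It contains no positive definite matrix, because $\Phi^{ii}>0$ would force $\Omega\succ0$. By separation, as in [20], it is orthogonal to some nonzero $X\succeq0$. This means that
$$(\Phi X)_{ii}=0\quad\text{for all }i.$$
Scale $X$ so that $X\preceq I/2$, and let
$$y_1=(I-2X)u_0+\omega^y_0,\qquad\omega^y_0\sim\mathcal N(0,X-2X^2),$$
with $\omega^y_0$ independent of $x_1$.

Consider the following policy, with $z=u_0-y_1$ and small $\varepsilon>0$:
$$u_0^i\sim\mathcal N(0,\tfrac12),\qquad u_1^i\sim\mathcal N(K_1^{i*}x_1+\varepsilon z^i,\Sigma_1^{i*}),$$
followed by the Markov NE. Agent $i$ knows $z^i$, and the policy is admissible. We have $\mathrm{Cov}(y_1)=\mathrm{Cov}(u_0,y_1)=I/2-X$. Hence $z\sim\mathcal N(0,X)$ is independent of $(x_1,y_1)$, and
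$$\mathbb E[(\Phi z)^i\mid h_1^i]=(\Phi X)_{ii}\,z^i/X_{ii}=0.$$
If $X_{ii}=0$, the conditional mean of $z$ is zero and the same conclusion holds.

An admissible deviation of agent $i$ at time 0 reweights the law of play by a function of $u_0^i$. It therefore leaves the conditional law given $h_1^i$ unchanged. By (7), the prescribed action at time 1 is optimal after any such deviation. The later actions are optimal by dynamic programming.

It remains to check time 0. Given $(x_1,z)$, the expected cost from time 1 on is a constant plus a quadratic form in $(x_1,\varepsilon z)$. The state $x_1$ is centered and independent of $(u_0,z)$. Given $u_0^i=a$, this cost therefore has mean $\text{const}+\varepsilon^2k_ia^2$, where $k_i$ does not depend on $\varepsilon$.

Choose $R_0^i=\tau/2-\varepsilon^2k_i$, which is positive for small $\varepsilon$. By Lemma III.1(b), the optimal law at time 0 is proportional to $e^{-a^2}$, so it is $\mathcal N(0,\frac12)$. The policy is thus an NE. It differs from the Markov NE because $X\ne0$. ∎

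For an example, take a one-stage game with $N=m=2$, $B_1=I$, $R^i_1=1$, and terminal costs $(x^{(1)}+cx^{(2)})^2$ and $(cx^{(1)}+x^{(2)})^2$. Then $\Phi_1$ has eigenvalues $\tau/2+2\pm c$. For $c>\tau/2+2$ it is invertible but violates the condition. Some extension then has an NE not of Riccati form, so the contrary remark after [1, Thm. III.2] needs an additional hypothesis. Correlation through private past actions is known from repeated games [21].

## IV. Policy Optimization (PO) & Non-Asymptotic Analysis

We now state the algorithm and prove the main theorem. Each agent stores one energy per time step and needs only its own action-value function, averaged over the other agents' actions.

> **Algorithm 1: PO for regularized general-sum games**
>
> 1. Choose a step size $\eta\in(0,1]$, arbitrary initial energies $G_t^i$, and sets of time steps $\mathcal T_1,\mathcal T_2,\dots$. The current policy is always $\pi_t^i=\mathrm{Gibbs}(G_t^i)$.
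> 2. In round $l=1,2,\dots$, simultaneously for all $t\in\mathcal T_l$ and $i\in[N]$, set
> $$G_t^i\leftarrow(1-\eta)G_t^i+\eta\,H_t^{i,\pi}[\pi_t^{-i}].$$

This is the usual entropy-regularized natural policy gradient update [11], [15]. For $\eta=1$ it is the best-response map of [1]. By Lemma III.1 and (1), the iterates remain energies.

Call the schedule $(\mathcal T_l)$ *ordered* if, after every round, no time step has been updated more often than a later one. The receding-horizon schedule of [1] is ordered and needs $TL$ rounds to give each time step $L$ updates. The simultaneous schedule $\mathcal T_l=\{0,\dots,T-1\}$ is ordered and needs $L$ rounds.

We allow either of the following step sizes:

- **(S1)** $0<\eta\le\dfrac{1-\theta}{1-\theta+\Lambda^2}$, with $\rho_0:=1-\eta(1-\theta)/2$.
- **(S2)** $\Lambda<1$ and $0<\eta\le1$, with $\rho_0:=1-\eta(1-\Lambda^2)$.

In both cases $1-\eta\le\rho_0<1$.

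The iterates need not satisfy Talagrand's inequality, because (A2) concerns only $H^*$. We therefore track them by a sequence of responses, which do satisfy it. The next lemma controls that sequence.

**Lemma IV.1.** *Let Assumption III.2 and (S1) or (S2) hold, and let $\rho_1>\rho_0$. Fix $t,x$, beliefs $b^i$ and a profile $\pi$. Let $\nu^i$ respond to $b^i$, and let $\nu_+^i$ respond to $(1-\eta)b^i+\eta\pi^{-i}$. Then*
$$\mathcal K(\pi^*\|\nu_+)\le\rho_1\,\mathcal K(\pi^*\|\nu)+C\,d(\pi,\nu)^2,$$
*where $C$ depends only on $\eta,\theta,\Lambda,\rho_1$.*

*Proof.* Put $\mathcal E=\mathcal K(\pi^*\|\nu)$, $\mathcal E_+=\mathcal K(\pi^*\|\nu_+)$, $r=d(\nu_+,\pi^*)$, $s=d(\nu_+,\nu)$ and $\xi=d(\pi,\nu)$. Up to an additive constant,
$$(1-\eta)\tau\log\frac{d\nu_+^i}{d\nu^i}+\eta\tau\log\frac{d\nu_+^i}{d\pi^{i*}}=-\eta\big(H^{i*}[\pi^{-i}]-H^{i*}[\pi^{-i*}]\big).$$
Integrating against $w_i(\nu_+^i-\pi^{i*})$ and summing over $i$ gives
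$$\mathcal E_++\eta\,\mathcal K(\nu_+\|\pi^*)+(1-\eta)\mathcal K(\nu_+\|\nu)=(1-\eta)\mathcal E-\eta\Delta_0,$$
where $\Delta_0=\Delta(\nu_+,\pi^*;\pi,\pi^*)$. By (4),
$$\mathcal E_++\tfrac\eta2r^2+\tfrac{1-\eta}2s^2\le(1-\eta)\mathcal E-\eta\Delta_0.\tag{8}$$

*Case (S1).* Split $\Delta_0=\Delta(\nu_+,\pi^*;\nu_+,\pi^*)+\Delta(\nu_+,\pi^*;\pi,\nu_+)$. Then (6) gives $-\Delta_0\le\theta r^2+\Lambda r(s+\xi)$. Since $\eta\Lambda^2\le(1-\eta)(1-\theta)$, Young's inequality yields
$$\eta\Lambda rs\le\tfrac{1-\eta}2s^2+\tfrac{\eta(1-\theta)}2r^2,\qquad\Lambda r\xi\le\tfrac{1-\theta}4r^2+\tfrac{\Lambda^2}{1-\theta}\xi^2.$$
Substitute these into (8) and use $r^2\le2\mathcal E_+$ to obtain
$$\big(1-\tfrac{\eta(1+\theta)}2\big)\mathcal E_+\le(1-\eta)\mathcal E+C\xi^2.$$
The claim follows because $1-\eta\le\rho_0\big(1-\eta(1+\theta)/2\big)$.

*Case (S2).* By (4) and (6), for every $\varepsilon>0$,
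$$-\Delta_0\le\Lambda r(\sqrt{2\mathcal E}+\xi)\le\tfrac12r^2+(1+\varepsilon)\Lambda^2\mathcal E+C_\varepsilon\xi^2.$$
Substitute this into (8) and take $\varepsilon$ small. ∎

The second lemma converts policy errors into value errors.

**Lemma IV.2.** *Under Assumption III.2, every admissible Markov policy $\pi$ satisfies*
$$V_t^{i,\pi}-V_t^{i*}=\langle H_t^{i,\pi}-H_t^{i*},\pi_t\rangle+\langle H_t^{i*}[\pi_t^{-i}]-G_t^{i*},\pi_t^i\rangle+\tau\mathrm{KL}(\pi_t^i\|\pi_t^{i*}).\tag{9}$$
*If $\pi_t$ has second moments at most $C_1\Gamma(x)$, the middle term has absolute value at most $C\Gamma(x)^{1/2}\sum_{j\ne i}W_2(\pi_t^j,\pi_t^{j*})$. Here $C$ depends on $\pi$ only through $C_1$.*

*Proof.* We have $V_t^{i,\pi}=\langle H_t^{i,\pi},\pi_t\rangle+\tau\mathrm{KL}(\pi_t^i\|\mu_t^i)$. Lemma III.1(b), applied to $G_t^{i*}$, gives (9).

A nonnegative function $H$ with $\beta$-Lipschitz gradient satisfies $|\nabla H|^2\le2\beta H$. Hence $|\nabla_uH_t^{i*}|^2\le C\Gamma(x,u)$. The bound follows by coupling $\pi_t^j$ and $\pi_t^{j*}$ optimally for $j\ne i$ and applying Cauchy–Schwarz. ∎

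**Theorem IV.3 (main result).** *Let Assumption III.2 and (S1) or (S2) hold. Fix the initial energies and any $\rho\in(\rho_0,1)$. There is a constant $C$ such that, for every ordered schedule, the current policy $\pi$ of Algorithm 1 satisfies the following for all $i$ and $x$.*

*(i) If time step $t$ has been updated $k$ times, then*
$$\mathrm{KL}\big(\pi_t^i(x)\,\|\,\pi_t^{i*}(x)\big)\le C\rho^k\,\Gamma(x)^{T-t+1}.$$

*(ii) If every time step has been updated at least $L$ times, then*
$$J^i(x,\pi)-\inf_{\tilde\pi^i}J^i(x,\tilde\pi^i,\pi^{-i})\le C\rho^{L/2}\,\Gamma(x)^{(T+2)/2},$$
*where the infimum is over all admissible history-dependent policies.*

*In particular, $L=\mathcal O(\log(1/\epsilon))$ updates per time step give an $\epsilon$-NE from any fixed or Gaussian initial state.*

*Proof.* Fix $\rho_1\in(\rho_0,\rho)$. All constants and $o(1)$ terms below are uniform in $x$ and in the schedule.

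We prove the following by backward induction on $t$, with $n=(T-t+1)/2$. There is a sequence of finite numbers $\alpha_k\to0$ such that, whenever all steps after $t$ have been updated at least $k$ times,
$$|H_t^{i,\pi}-H_t^{i*}|\le\min\big\{\alpha_k\Gamma(x,u),\ C\rho^{k/2}\Gamma(x,u)^n\big\}.\tag{10}$$
The first bound will keep the iterates stable at large states, and the second carries the rate. For $t=T-1$ the left side is zero.

Assume (10) at time $t$, and drop the index $t$. Let $\pi_k$ and $G_k^i$ be the profile and the energies after $k$ updates of this time step. Define
$$b_0^i=\pi^{-i*},\qquad b_{k+1}^i=(1-\eta)b_k^i+\eta\pi_k^{-i},\qquad e_k^i=G_k^i-H^{i*}[b_k^i].$$
Let $\nu_k^i$ be the response to $b_k^i$, and put $\mathcal E_k=\mathcal K(\pi^*\|\nu_k)$, so that $\mathcal E_0=0$. The update rule gives
$$e_{k+1}^i=(1-\eta)e_k^i+\eta\,(H^{i,\pi}-H^{i*})[\pi_k^{-i}].\tag{11}$$
Because the schedule is ordered, (10) applies to the last term.

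*Step 1: uniform stability.* Let $y_k$ and $z_k$ be the suprema, over $x$ and schedules, of $d(\pi_k,\pi^*)^2/\Gamma(x)$ and $\mathcal E_k/\Gamma(x)$ respectively. By induction on $k$, using (10) and Lemma III.1(a), both $G_k^i$ and $H^{i*}[b_k^i]$ are energies whose bounds do not depend on the schedule. So $y_k$ and $z_k$ are finite, by Lemma III.1(a),(c).

The second moments of $\pi_k$ are at most $C(1+y_k)\Gamma(x)$. By (4), those of $\nu_k$ are at most $C(1+z_k)\Gamma(x)$. From (11) and the first bound in (10),
$$|e_k^i(x,a)|\le\delta_k|a|^2+\zeta_k\Gamma(x),\tag{12}$$
where $\delta_0,\zeta_0$ are finite and
$$\delta_{k+1}=(1-\eta)\delta_k+\alpha_k,\qquad\zeta_{k+1}=(1-\eta)\zeta_k+C\alpha_k(1+y_k).$$
Note that $\delta_k\to0$ regardless of the behavior of $y_k$.

Put $\chi_k=\zeta_k+\delta_k(1+y_k+z_k)$. By (4) and Lemma III.1(c),
$$d(\pi_k,\nu_k)^2\le2\sum_iw_i\langle|e_k^i|,\pi_k^i+\nu_k^i\rangle\le C\chi_k\Gamma(x).$$
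The triangle inequality and Lemma IV.1 now give
$$y_k\le4z_k+C\chi_k,\qquad z_{k+1}\le\rho_1z_k+C\chi_k.\tag{13}$$
For large $k$, the first inequality implies $y_k\le C(1+z_k+\zeta_k)$. Hence, for some $C_2>0$,
$$z_{k+1}\le\rho_1z_k+C_2\zeta_k+o(1)(1+z_k+\zeta_k),$$
$$\zeta_{k+1}\le(1-\eta)\zeta_k+o(1)(1+z_k+\zeta_k).$$
The combination $S_k=z_k+(2C_2/\eta)\zeta_k$ therefore satisfies
$$S_{k+1}\le\big(\max\{\rho_1,1-\eta/2\}+o(1)\big)S_k+o(1).$$
So $z_k,\zeta_k\to0$, and then $y_k\to0$ by (13).

It follows that the energies $G_k^i$ and $H^{i*}[b_k^i]$ have bounds independent of $k$. Lemma III.1(a) thus holds for $\pi_k$ and $\nu_k$, uniformly in $k$.

*Step 2: convergence in relative entropy.* Put $\mathcal K_k=\mathcal K(\pi_k\|\pi^*)$ and $r_k=d(\pi_k,\pi^*)$. Expand $b_k^i$ as a mixture of $\pi^{-i*},\pi_0^{-i},\dots,\pi_{k-1}^{-i}$. Lemma III.1(c) and (6) give
$$\mathcal K_k\le\Lambda r_k\sum_{l<k}\eta(1-\eta)^{k-1-l}r_l+\sum_iw_i\big|\langle e_k^i,\pi_k^i-\pi^{i*}\rangle\big|.\tag{14}$$
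By Step 1 and (12),
$$\mathcal K_k\le o(1)\,\Gamma(x).\tag{15}$$

*Step 3: the rate.* Use the second bound of (10) in (11), together with the uniform moments from Step 1. Since $1-\eta<\rho^{1/2}$ and $n\ge1$, we get
$$|e_k^i(x,a)|\le C\rho^{k/2}\Gamma(x,a)^n.$$
Lemma III.1(c),(d) then yields
$$\tau^2\,\mathrm{KL}(\pi_k^i\|\nu_k^i)\le2\langle(e_k^i)^2,\pi_k^i+\nu_k^i\rangle\le C\rho^k\Gamma(x)^{2n}.$$
By (4), a bound of the form $C\rho^k\Gamma(x)^{2n}$ holds for $d(\pi_k,\nu_k)^2$. It holds for $\mathcal E_k$ by Lemma IV.1, because $\rho_1<\rho$. It then holds for $r_k^2$ by (4) and the triangle inequality.

Applying Lemma III.1(d) to the last sum in (14) gives
$$\mathcal K_k\le C\rho^k\Gamma(x)^{2n}+C\rho^{k/2}\Gamma(x)^n\sqrt{\mathcal K_k}.$$
Therefore
$$\mathcal K_k\le C\rho^k\Gamma(x)^{2n},\tag{16}$$
which is claim (i) at time $t$.

*Step 4: closing the induction.* Suppose all steps from $t$ on have been updated at least $k$ times, and step $t$ exactly $k'\ge k$ times. By (15), $\mathcal K_{k'}\le C\Gamma(x)$. So Lemma IV.2 and (4) give
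$$|V_t^{i,\pi}-V_t^{i*}|\le\langle|H_t^{i,\pi}-H_t^{i*}|,\pi_{k'}\rangle+C\sqrt{\Gamma(x)\mathcal K_{k'}}.$$
By (10), (15) and (16), as $k\to\infty$,
$$|V_t^{i,\pi}-V_t^{i*}|\le\min\big\{o(1)\Gamma(x),\ C\rho^{k/2}\Gamma(x)^{n+1/2}\big\}.\tag{17}$$
With (1) and (2), this proves (10) at time $t-1$. Claim (i) now holds for all $t$.

*Step 5: deviations.* Restore the time index. By dynamic programming and Lemma III.1(b), the infimum in (ii) is attained by a Markov Gibbs policy $\hat\pi^i$. Write $\hat\pi=(\hat\pi^i,\pi^{-i})$. The energies of $\hat\pi^i$ satisfy
$$0\le H_t^{i,\hat\pi}[\pi_t^{-i}]\le H_t^{i,\pi}[\pi_t^{-i}]\le C\Gamma(x,a).$$
So Lemma III.1(a) holds for $\hat\pi^i$ uniformly in $L$.

Apply (9) to $\hat\pi$ and discard the nonnegative KL term. Bound the middle term using Lemma IV.2, (4) and claim (i) for the agents $j\ne i$. Backward induction gives
$$V_t^{i,\hat\pi}\ge V_t^{i*}-C\rho^{L/2}\Gamma(x)^{(T-t+2)/2}.$$
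Combining this with (17) at $t=0$ proves (ii). ∎

Step 3 uses the entropy term in an essential way. It bounds the change in a policy by the size of the error in its energy, without differentiating that error. Each backward step therefore raises the power of $\Gamma(x)$ but leaves the rate unchanged.

**Corollary IV.4.** *Let an LQ game satisfy the matrix condition of Lemma III.6. Run Algorithm 1 from $G_t^i=0$, with an ordered schedule and a step size as in (S1) or (S2). The iterates are linear Gaussian, $\pi_t^i=\mathcal N(K_t^ix,\Sigma_t^i)$. For every $\rho\in(\rho_0,1)$, after $L$ updates per time step,*
$$\sum_{t,i}\big(\|K_t^i-K_t^{i*}\|_F+\|\Sigma_t^i-\Sigma_t^{i*}\|_F\big)\le C\rho^{L/2}.$$
*In particular, this holds for Algorithm 1 of [1] whenever $\tau>2\gamma_B^2\gamma_P^*(N-1)$.*

*Proof.* The energies remain nonnegative quadratic forms in $(x,a)$ plus constants, so the iterates are linear Gaussian. Theorem IV.3(i) and (4) give $W_2(\pi_t^i(x),\pi_t^{i*}(x))\le C\rho^{L/2}$ for $|x|\le1$. Comparing means at the unit vectors and second moments at $x=0$ gives the bound.

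Under the last hypothesis, Lemma III.6 permits $\eta=1$. With the receding-horizon schedule, this is the algorithm of [1]. Their initial covariance differs from ours, but LQ best responses depend only on the other agents' means. ∎

### A. Explicit Conditions for Non-LQ Games

We now verify Assumption III.2 from the model data in two cases. In the first, the dynamics are
$$x_{t+1}=\phi_t(x_t)+B_tu_t+\omega_t,\qquad\omega_t\sim\mathcal N(0,\Sigma),\qquad\Sigma\succeq\sigma^2I\succ0.$$
We call this a *Lipschitz game* if:

- each $\phi_t$ is $\lambda$-Lipschitz, and each $B_t^i$ has spectral norm at most $\gamma_B>0$;
- each $c_t^i\ge0$ is an $\ell$-Lipschitz function of $x$ alone, where $\ell>0$;
- the priors do not depend on $x$, and $U_t^i-\frac12|\cdot|^2$ is convex.

The state costs need not be convex or smooth. The priors may be standard normals truncated to convex sets. A control cost $(u^i)^\top R_t^iu^i$ can be absorbed into the prior, which changes $J^i$ by a constant.

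Differentiating the Gaussian density gives two *smoothing bounds* for $y\mapsto\mathbb Eg(y+\omega_t)$. Its gradient is at most $\sup|g|/\sigma$, and its Hessian has norm at most $\mathrm{Lip}(g)/\sigma$.

**Theorem IV.5.** *Consider a Lipschitz game.*

*(a) If $\tau\ge2N\gamma_B^2\ell\sigma^{-1}\sum_{s=0}^T(2\lambda)^s$, then Assumption III.2 holds with $\Lambda<1$.*

*(b) Suppose that $\lambda<1$ and*
$$\tau>\tau_0:=\frac{40N\gamma_B^2\ell}{\sigma(1-\lambda)^2}.$$
*Then the assumption holds for every $T$. Moreover, after $k$ simultaneous rounds of Algorithm 1 with $\eta=1$, started from $G_t^i=0$,*
$$\sup_{i,t,x}W_2\big(\pi_t^i(x),\pi_t^{i*}(x)\big)\le\frac{8\gamma_B\ell}{\tau(1-\lambda)}\Big(\frac{\tau_0}\tau\Big)^k.$$

*Proof. Step 1: one backward step.* Suppose that all $V_{t+1}^{i*}$ are $M$-Lipschitz and that $\kappa:=\gamma_B^2M/(\sigma\tau)<1/N$. By smoothing, each block of $\nabla_u^2H_t^{i*}$ has norm at most $\tau\kappa$. So the assumption holds at time $t$ with
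$$w_i=1,\qquad D^i=\tau(1-\kappa)I,\qquad\theta=\Lambda=\frac{(N-1)\kappa}{1-\kappa}<1.$$

Fix $x,x'$ and let $s=\max_jW_2(\pi_t^{j*}(x),\pi_t^{j*}(x'))$. The function $G_t^{j*}(x,\cdot)-G_t^{j*}(x',\cdot)$ has Lipschitz constant at most
$$(\gamma_BM/\sigma)\big(\lambda|x-x'|+(N-1)\gamma_Bs\big).$$
The prior is the same at $x$ and $x'$. Lemma III.1(c) and (4) therefore show that this quantity is at least $\tau(1-\kappa)s$. Rearranging gives
$$\lambda|x-x'|+N\gamma_Bs\le\bar\lambda|x-x'|,\qquad\bar\lambda:=\frac\lambda{1-N\kappa}.$$

This has two consequences. First, for every Lipschitz $g$,
$$x\mapsto\int g(\phi_t(x)+B_tu)\,\pi_t^*(du\mid x)\quad\text{is }\bar\lambda\,\mathrm{Lip}(g)\text{-Lipschitz}.\tag{18}$$
Second, $G_t^{i*}(\cdot,a)$ is $(\ell+\bar\lambda M)$-Lipschitz for every $a$, and hence so is $V_t^{i*}$.

In case (a), induction gives $M\le\ell\sum_{s=0}^{T-t-1}(2\lambda)^s$, $N\kappa\le\frac12$ and $\bar\lambda\le2\lambda$ at each step. This proves (a).

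In case (b), put $M=2\ell/(1-\lambda)$ and $q=\tau_0/\tau<1$. Then $N\kappa=q(1-\lambda)/20$, so
$$\bar\lambda\le\frac{2\lambda}{1+\lambda}\le\frac{1+\lambda}2,\qquad\ell+\bar\lambda M\le M.$$
All $V_t^{i*}$ are thus $M$-Lipschitz, and the assumption holds.

*Step 2: convergence in case (b).* Let $g_k$ be the supremum, over $i,t,x$, of the Lipschitz constant of $(G_t^i-G_t^{i*})(x,\cdot)$ after $k$ rounds. Then $g_0\le\gamma_BM$. We show that $g_k\le\gamma_BM$ implies $g_{k+1}\le qg_k$.

Let $W=W_2(\pi_t^i,\pi_t^{i*})$. By (4) and Lemma III.1(c),
$$\tfrac12\tau(1-\kappa)W^2\le\tau\mathrm{KL}(\pi_t^i\|\pi_t^{i*})\le g_kW.$$
Hence $W\le s_k:=4g_k/\tau$ and $\tau\mathrm{KL}(\pi_t^i\|\pi_t^{i*})\le g_ks_k$.

Let $M_t$ be the largest Lipschitz constant of the functions $y\mapsto\mathbb E(V_{t+1}^{i,\pi}-V_{t+1}^{i*})(y+\omega_t)$, so that $M_{T-1}=0$. By (9), the difference $V_t^{i,\pi}-V_t^{i*}$ equals $\langle H_t^{i,\pi}-H_t^{i*},\pi_t^*\rangle$ plus a remainder of absolute value at most
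$$N\gamma_Bs_kM_t+(N-1)\gamma_Bs_kM+g_ks_k\le N\gamma_Bs_k(M_t+M).$$
Apply (18) to the first part and the smoothing bound to the remainder. This gives
$$M_{t-1}\le\frac{1+\lambda}2M_t+\frac{N\gamma_Bs_k}\sigma(M_t+M),\qquad\frac{N\gamma_Bs_k}\sigma=\frac{q(1-\lambda)g_k}{5\gamma_BM}.$$
By backward induction, $M_t\le4qg_k/(5\gamma_B)\le M$ for all $t$.

The next energy differs from $G_t^{i*}$ by
$$(H_t^{i,\pi}-H_t^{i*})[\pi_t^{-i}]+\big(H_t^{i*}[\pi_t^{-i}]-H_t^{i*}[\pi_t^{-i*}]\big).$$
Therefore
$$g_{k+1}\le\gamma_B\max_tM_t+(N-1)\tau\kappa s_k\le\tfrac45qg_k+\tfrac15qg_k=qg_k.$$
So $s_k\le4\gamma_BMq^k/\tau$, which is the stated bound. ∎

The second case has quadratically growing costs and needs no extra regularization. It covers weak obstacle penalties, which may be discontinuous.

**Proposition IV.6.** *Let an LQ game satisfy Assumption III.2, with $\Sigma\succ0$ and all $A_t$ invertible. Add $\varepsilon g_t^i(x)$ to each $c_t^i$, where $g_t^i\ge0$ is bounded, Borel and compactly supported. For all small $\varepsilon>0$, the new game satisfies the assumption with the same $\tau$.*

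*Proof.* Bars denote equilibrium quantities of the LQ game, and constants are independent of small $\varepsilon$. Suppose that $|V_{t+1}^{i*}-\bar V_{t+1}^i|\le C_n\varepsilon\Gamma^{-n}$ for all $n$, which is true at $t+1=T$.

Put $e^i=H_t^{i*}-\bar H_t^i$. Split the noise into two independent halves and apply both smoothing bounds. This shows that $e^i$ and $\nabla_u^2e^i$ are uniformly $\mathcal O(\varepsilon)$. For small $\varepsilon$, both games therefore satisfy the assumption at time $t$ with common $w_i,D^i,\theta$.

Let $\mathcal J=\mathcal K(\pi^*\|\bar\pi)+\mathcal K(\bar\pi\|\pi^*)$, so that $d(\pi^*,\bar\pi)^2\le\mathcal J$ by (4). Lemma III.1(c) and (6) give
$$(1-\theta)\mathcal J\le\sum_iw_i\big|\langle e^i[\pi^{-i*}],\pi^{i*}-\bar\pi^i\rangle\big|.$$
By Lemma III.1(d),
$$\mathcal J\le C\sum_i\big\langle e^i[\pi^{-i*}]^2,\pi^{i*}+\bar\pi^i\big\rangle.\tag{19}$$
In particular $\mathcal J\le C\varepsilon^2$. By (7) and the boundedness of $e^i$, the density of $\pi^{i*}$ is within a constant factor of a Gaussian density with fixed covariance and mean $\bar K_t^ix+\mathcal O(1)$.

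Under $\pi^*$ or $(\bar\pi^i,\pi^{-i*})$, the next state is thus $F_tx+\xi$, where $F_t=A_t+\sum_iB_t^i\bar K_t^i$ and each moment of $\xi$ is bounded uniformly in $x$. The matrix $F_t$ is invertible, since (7) gives
$$A_t=\Big(I+\sum_iB_t^i\big(\tfrac\tau2I+R_t^i\big)^{-1}(B_t^i)^\top\bar P_{t+1}^i\Big)F_t.$$

Now use $\Gamma(y+\xi)^{-1}\le2\Gamma(\xi)/\Gamma(y)$. Under both laws, the mean square of $e^i$ is at most $C_n\varepsilon^2\Gamma(x)^{-2n}$. By (19), the same bound holds for $\mathcal J$. The computation of Lemma IV.2, with the LQ game as reference, gives $|V_t^{i*}-\bar V_t^i|\le C_n\varepsilon\Gamma^{1/2-n}$. Since $n$ is arbitrary, the induction continues. ∎

## V. Conclusion & Future Work

We have shown that linear convergence of PO in regularized general-sum games does not depend on LQ structure, Gaussian priors or receding-horizon updates. Smoothness, strong convexity in each agent's own action, and weighted monotonicity of the regularized equilibrium stage games are enough. The same conditions give uniqueness among history-dependent policies.

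Three limitations remain. First, the algorithm uses exact policy evaluation, as in [1], and a sample-based version would need function approximation. Second, the constant in Theorem IV.3 depends on the horizon, and we have removed this dependence only in Theorem IV.5(b). Third, Theorem III.7 shows that the assumption is necessary for uniqueness only in scalar-control LQ games, and it makes no claim that the assumption is necessary for convergence.
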